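# A FINITE NET: A SHORT PROOF OF UNIFORM RISK CONVERGENCE UNDER MULTIDIMENSIONAL REGULARIZATION

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main theorem of Vives-i-Bastida (2023): for shrinkage estimators with several regularization parameters, the compound loss converges in mean square to the integrated risk, uniformly over the parameters and the data distribution. We surround each parameter value by a box on which the estimator barely varies, keep finitely many boxes, and bound the variance of two sample means per box. The argument needs no auxiliary lemma and no empirical process theory. It allows an arbitrary prediction target, so it also proves the consistency of cross-validation.

## 1. INTRODUCTION

Researchers who estimate many means at once often shrink their estimates and let the data choose the amount of shrinkage. This practice is justified when the realized loss is close to the risk at all values of the regularization parameter simultaneously. Abadie and Kasy (2019; hereafter AK19) prove this for a scalar parameter. Vives-i-Bastida (2023; hereafter V23) extends the statement to *multidimensional shrinkage estimators* (MuSEs) such as the elastic net. That extension, Theorem 1 of V23, underlies the paper's guarantees for data-driven tuning.

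The proof in V23, the only one we know of for several parameters, has three stages. One lemma establishes convergence along a coordinate line. A second lemma passes to the whole parameter space by maximizing over the coordinates in succession. A final argument verifies the first lemma's conditions by locating the extrema of the loss, which is not monotonic. The second stage is also incomplete as written: it freezes coordinates at maximizers that depend on the data, whereas the first lemma concerns constants.

### 1.1. Contribution

We replace these stages with one covering argument, given in full in Section A.1. Three choices make it short. First, we deal with the coordinates before looking at the sample, so no random maximizer appears. Second, we bound the variation of the estimator, which is monotonic, and never locate the extrema of the loss. Third, we use nothing about the target of estimation except its fourth moment, so cross-validation (CV) needs no separate convergence proof.

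The ideas behind the proof are classical. AK19 combine monotonicity with finitely many variance bounds in the scalar case. Bounding a local supremum and extracting a finite subcover is the method of Wald (1949), Jennrich (1969), and Andrews (1987). That method requires control over full neighborhoods, whereas V23's assumption concerns only lines. To bridge the gap, we adapt the argument of Young (1910) and Kruse and Deely (1969) that a separately continuous monotonic function is jointly continuous. Our contribution is to combine these ideas into a direct proof, which invokes none of the results just mentioned.

### 1.2. Overview

Section 2 fixes the notation. Section 3 states the theorem and its consequences for tuning, and Section 4 concludes. The Appendix contains the proofs and two examples that explain the assumptions.

## 2. SETUP

Let $(X_i,\mu_i,Y_i)$, $i=1,\dots,p$, be independent copies of $(X,\mu,Y)$, whose distribution $\pi$ belongs to a family $Q$. The observation $X$ satisfies $\mathbb E_\pi[X\mid\mu]=\mu$. We call $Y$ the *target*; the case of primary interest is $Y=\mu$. The regularization parameter $\lambda$ ranges over the compact space $\Lambda=[0,\infty]^k$. A *line* in $\Lambda$ is obtained by fixing all coordinates but one.

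### 2.1. MuSE Estimators

A componentwise estimator is a function $m:\mathbb R\times\Lambda\to\mathbb R$ that is measurable in its first argument. In V23 (Definition 1 and the paragraph after it), an MuSE is such a function that equals $x$ at $\lambda=0$, shrinks monotonically as any coordinate of $\lambda$ increases, and tends to zero as $\lambda\to(\infty,\dots,\infty)$. We use only two consequences. For every $x$,

$$
m(x,\cdot)\text{ is monotonic on every line},\qquad |m(x,\cdot)|\le |x|. \tag{1}
$$

The direction of monotonicity may depend on both $x$ and the line.

### 2.2. Measuring Risk

Define

$$
L_p^Y(\lambda)=\frac1p\sum_{i=1}^p\big(m(X_i,\lambda)-Y_i\big)^2,
\qquad
\bar r_\pi^Y(\lambda)=\mathbb E_\pi\big[(m(X,\lambda)-Y)^2\big].
$$

When $Y=\mu$ we drop the superscript and obtain the compound loss $L_p$ and the integrated risk $\bar r_\pi$. If a supremum over $\Lambda$ is not measurable, expectations and probabilities involving it are read as outer ones.

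## 3. THEORETICAL RESULTS

Theorem 1 is the main result. Theorem 2 shows that minimizing a uniformly consistent risk estimate attains the oracle-optimal risk, and Theorem 3 supplies two such estimates. All limits are taken as $p\to\infty$.

### 3.1. Uniform Risk Convergence

**THEOREM 1** (Uniform risk convergence). *Let $m$ be an MuSE, or any componentwise estimator satisfying (1). Assume the following.*

*(i)* $\sup_{\pi\in Q}\mathbb E_\pi[X^4+Y^4]<\infty$.

*(ii) For every line and every $\varepsilon>0$, there are points $\lambda^1,\dots,\lambda^T$ on the line, with free coordinate increasing from $0$ to $\infty$, such that*

$$
\mathbb E_\pi\Big[(|X-\mu|+|\mu|)\,\big|m(X,\lambda^j)-m(X,\lambda^{j-1})\big|\Big]\le\varepsilon
$$

*for $j=2,\dots,T$ and all $\pi\in Q$.*

*Then*

$$
\sup_{\pi\in Q}\mathbb E_\pi\Big[\sup_{\lambda\in\Lambda}\big(L_p^Y(\lambda)-\bar r_\pi^Y(\lambda)\big)^2\Big]\to0 .
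$$

Jensen's inequality gives $\mathbb E_\pi[\mu^4]\le\mathbb E_\pi[X^4]$, so the case $Y=\mu$ is Theorem 1 of V23. That paper does not specify whether the partition in (ii) may depend on the coordinates held fixed. We allow it to. This is the weaker assumption, so our proof covers both readings.

Section A.2 shows that, under bounded fourth moments, (ii) holds whenever $m$ is continuous on $\mathbb R\times\Lambda$. This covers ridge, lasso, and the elastic net,

$$
m_{\mathrm{EN}}(x,\lambda)=\operatorname{sign}(x)\,\frac{\max\{|x|-\lambda_1,0\}}{1+\lambda_2}.
$$

Section A.5 shows that neither (ii) nor the shrinkage bound in (1) can be omitted.

### 3.2. Uniform Risk and Loss Consistency

The next result recovers the conclusions of Theorems 2 and 3 of V23 for MuSEs.

**THEOREM 2** (Uniform risk and loss consistency). *Let the assumptions of Theorem 1 hold with $Y=\mu$. Suppose that a criterion $\hat r_p$ and constants $c_\pi$ satisfy*

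$$
\Gamma_p:=\sup_{\lambda\in\Lambda}\big|\hat r_p(\lambda)-\bar r_\pi(\lambda)-c_\pi\big|\to0
\quad\text{in probability, uniformly over }Q. \tag{2}
$$

*Let $\hat\lambda_p$ satisfy $\hat r_p(\hat\lambda_p)\le\inf_\Lambda\hat r_p+\delta_p$ for constants $\delta_p\to0$. Then*

$$
\sup_{\pi\in Q}\mathbb E_\pi\Big|L_p(\hat\lambda_p)-\inf_\Lambda\bar r_\pi\Big|\to0
\qquad\text{and}\qquad
\sup_{\pi\in Q}\mathbb E_\pi\Big|L_p(\hat\lambda_p)-\inf_\Lambda L_p\Big|\to0 .
$$

### 3.3. Data-Driven Risk Estimation

Feasible criteria come from changing the target. A held-out observation gives CV, and the target $Y=X$ gives the residual term of Stein's unbiased risk estimate (*Sure*).

**THEOREM 3** (Uniform consistency of CV and *Sure*). *Condition (2) holds in each of the following cases.*

*(a) Fix $n\ge2$. Given $(\mu,\sigma)$, let $x_1,\dots,x_n$ be i.i.d. with mean $\mu$ and variance $\sigma^2$, and let $\sup_{\pi\in Q}\mathbb E_\pi[x_1^4]<\infty$. Let $X$ be the average of $x_1,\dots,x_{n-1}$, and let $m$ be an MuSE satisfying (ii). The criterion is $\hat r_p=L_p^Y$ with $Y=x_n$, and $c_\pi=\mathbb E_\pi[\sigma^2]$. In this case, $\sup_{\pi\in Q}\mathbb E_\pi[\Gamma_p^2]\to0$ as well.*

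*(b) Let $X\mid\mu\sim N(\mu,1)$, $\sup_{\pi\in Q}\mathbb E_\pi[X^4]<\infty$, and $m=m_{\mathrm{EN}}$. Take $c_\pi=1$ and*

$$
\hat r_p(\lambda)=L_p^X(\lambda)+\frac{2}{1+\lambda_2}\cdot\frac1p\sum_{i=1}^p\mathbb 1(|X_i|>\lambda_1).
$$

Part (a) and Theorem 2 together give Theorem 4 of V23. Condition (ii) is not listed in that statement, but its proof appeals to the assumptions of Theorem 1, and Section A.5 shows that the condition cannot be dropped.

## 4. CONCLUSION

A monotonic estimator is controlled on a box by its values at the corners, and those corners can be reached along finitely many lines. An assumption about lines therefore reduces uniform risk convergence to the behavior of finitely many sample means. Since this reduction does not depend on the target, one argument serves for both the compound loss and the criteria used to estimate it.

## APPENDIX

### A.1. Proof of Theorem 1

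Fix $\varepsilon>0$. Write $\|\cdot\|$ for the $L^2$ norm under $\pi$, and put

$$
m_\lambda=m(X,\lambda),\quad \ell_\lambda=(m_\lambda-Y)^2,\quad H=|X|+|Y|,\quad K^4=\sup_{\pi\in Q}\mathbb E_\pi[H^4].
$$

By (1), $|m_\lambda-Y|\le H$. Every bound below holds for all $\pi\in Q$, and no choice depends on $\pi$.

*Step 1: Stretch each point into a box.* Partition a line as in (ii), with tolerance $\varepsilon^2/2$. If $u$ and $v$ lie in the same closed cell, with endpoints $s$ and $t$, then (1) gives

$$
\|m_u-m_v\|^2\le\|m_s-m_t\|^2\le\mathbb E_\pi\big[2|X|\,|m_s-m_t|\big]\le\varepsilon^2,
$$

because $|X|\le|X-\mu|+|\mu|$. The cells containing $v$ form a neighborhood of $v$ in the line. Thus, at any given $v\in\Lambda$, a sufficiently small change in one coordinate moves $m_v$ by at most $\varepsilon$ in norm.

Now take $a\in\Lambda$ and start from the degenerate box $\{a\}$. For $i=1,\dots,k$ in turn, stretch its $i$th side from $\{a_i\}$ to a closed interval that is a neighborhood of $a_i$ in $[0,\infty]$. Each new corner comes from one of finitely many old corners by changing coordinate $i$ alone. We can therefore take the interval so small that each such change moves $m_v$ by at most $\varepsilon$ in norm. The result is a box $B_a$ that is a neighborhood of $a$ and whose $2^k$ corners $v$ satisfy $\|m_v-m_a\|\le k\varepsilon$.

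*Step 2: Bound the loss on a box.* For each value of $X$, monotonicity lets us push the coordinates of $\lambda\in B_a$ to endpoints, one at a time, without decreasing $m_\lambda$. We can likewise do so without increasing it. Hence $m_\lambda$ lies between two corner values, and

$$
|\ell_\lambda-\ell_a|\le 2H\,|m_\lambda-m_a|\le D_a:=2H\max_{v\text{ corner of }B_a}|m_v-m_a|.
$$

Here $D_a\le4H^2$. Bounding the maximum by the sum and applying Cauchy–Schwarz gives $\mathbb E_\pi[D_a]\le C\varepsilon$, with $C=2^{k+1}kK$.

*Step 3: Keep finitely many boxes.* By compactness, there is a finite set $A$ such that the boxes $B_a$, $a\in A$, cover $\Lambda$. Let $Z_p(f)$ denote the sample mean of $f$ minus its expectation, so that $\|Z_p(f)\|\le\|f\|/\sqrt p$. For $\lambda\in B_a$, Step 2 gives

$$
|Z_p(\ell_\lambda)|\le|Z_p(\ell_a)|+|Z_p(D_a)|+2\,\mathbb E_\pi[D_a].
$$

Since $\|\ell_a\|\le K^2$ and $\|D_a\|\le4K^2$,

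$$
\Big\|\sup_{\lambda\in\Lambda}|Z_p(\ell_\lambda)|\Big\|
\le\sum_{a\in A}\big(\|Z_p(\ell_a)\|+\|Z_p(D_a)\|\big)+2C\varepsilon
\le\frac{5|A|K^2}{\sqrt p}+2C\varepsilon .
$$

The right-hand side does not depend on $\pi$, and $Z_p(\ell_\lambda)=L_p^Y(\lambda)-\bar r_\pi^Y(\lambda)$. Let $p\to\infty$ and then $\varepsilon\to0$. □

### A.2. Condition (ii) for Continuous Estimators

Let $m$ be continuous on $\mathbb R\times\Lambda$ and satisfy (1), and let $\sup_{\pi\in Q}\mathbb E_\pi[X^4]<\infty$. Put $W=|X-\mu|+|\mu|$. Then $W\ge|X|$, and $M^4:=\sup_{\pi\in Q}\mathbb E_\pi[W^4]$ is finite.

Fix $R,\delta>0$. By uniform continuity on $[-R,R]\times\Lambda$, any line has a partition along which the increments of $m(x,\cdot)$ are at most $\delta$ in absolute value for all $|x|\le R$. The expectation in (ii) is then at most

$$
\delta\,\mathbb E_\pi[W]+2\,\mathbb E_\pi\big[W^2\mathbb 1(W>R)\big]\le\delta M+2M^4/R^2 .
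$$

This is below $\varepsilon$ for large $R$ and small $\delta$. □

### A.3. Proof of Theorem 2

Take $Y=\mu$, and let $K$ be as in Section A.1. The choice of $\hat\lambda_p$ and the bound $0\le\bar r_\pi\le K^2$ give

$$
0\le\bar r_\pi(\hat\lambda_p)-\inf_\Lambda\bar r_\pi\le\min\{2\Gamma_p+\delta_p,\;K^2\}.
$$

The right-hand side is bounded and tends to zero in probability uniformly over $Q$, so its expectation tends to zero uniformly. Moreover, both $|L_p(\hat\lambda_p)-\bar r_\pi(\hat\lambda_p)|$ and $|\inf_\Lambda L_p-\inf_\Lambda\bar r_\pi|$ are at most $\sup_\Lambda|L_p-\bar r_\pi|$. Theorem 1 and the triangle inequality yield both claims. □

### A.4. Proof of Theorem 3

(a) Given $(\mu,\sigma)$, the error $x_n-\mu$ has mean zero and is independent of $X$. Hence $\bar r_\pi^Y=\bar r_\pi+\mathbb E_\pi[\sigma^2]$. Jensen's inequality gives $\mathbb E_\pi[X^4]\le\mathbb E_\pi[x_1^4]$, so the claim is Theorem 1 with $Y=x_n$.

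(b) Stein's (1981) identity states that $\mathbb E[(X-\mu)g(X)]=\mathbb E[g'(X)]$ for $X\sim N(\mu,1)$ and Lipschitz $g$. Applying it conditionally on $\mu$ to $g(x)=m_{\mathrm{EN}}(x,\lambda)-x$ gives

$$
\bar r_\pi(\lambda)+1=\bar r_\pi^X(\lambda)+\frac{2}{1+\lambda_2}P_\pi(|X|>\lambda_1).
$$

Let $F$ and $F_p$ be the population and empirical distribution functions of $|X|$. Then

$$
\Gamma_p\le\sup_\Lambda|L_p^X-\bar r_\pi^X|+2\sup_t|F_p(t)-F(t)|.
$$

The first term tends to zero in probability uniformly over $Q$, by Section A.2 and Theorem 1 with $Y=X$. So does the second, by the Dvoretzky–Kiefer–Wolfowitz inequality $P(\sup_t|F_p(t)-F(t)|>\eta)\le2e^{-2p\eta^2}$, which holds for every $F$ and every $\eta>0$ (Massart, 1990). □

### A.5. Two Examples

In both examples, $k=2$, $\mu=0$, and $X\sim N(0,1)$.

*The shrinkage bound.* Put $t_i=\lambda_i/(1+\lambda_i)\in[0,1]$ and

$$
m(x,\lambda)=x(1-t_1)(1-t_2)+(t_1-t_2)e^{x^2/4}.
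$$

This function is monotonic on every line, equals $x$ at the origin, and tends to zero at $(\infty,\infty)$. It satisfies (ii) because $\mathbb E\big[|X|(|X|+e^{X^2/4})\big]<\infty$. Yet its risk at $(\infty,0)$ is infinite. Monotonicity in the definition of an MuSE must therefore be understood as shrinkage, as V23 describes it.

*Condition (ii).* List the finite unions of bounded open intervals with rational endpoints as $S_1,S_2,\dots$. Set $m(x,\lambda)=x\,\mathbb 1(x\notin S_j)$ at $\lambda=(1/j,\,1-1/j)$, and set $m(x,\lambda)=x\,\mathbb 1(\lambda_1+\lambda_2<1)$ elsewhere. This is an MuSE. Each line carries at most three distinct functions $m(\cdot,\lambda)$, so the expected supremum of $(L_p-\bar r_\pi)^2$ over any fixed line is at most $3\,\mathbb E[X^4]/p$.

However, every sample is contained in sets $S_j$ of arbitrarily small length. At the corresponding parameters, $L_p=0$ while $\bar r_\pi$ is arbitrarily close to $1$. Thus $\sup_\Lambda|L_p-\bar r_\pi|\ge1$ for every $p$. In particular, monotonicity and convergence along all fixed lines do not imply convergence over $\Lambda$.

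The same estimator violates the conclusion of Theorem 3(a) when $n=2$ and $x_1,x_2$ are independent standard normals. At the parameters just chosen, the CV criterion equals the sample mean of $x_2^2$, which tends to $1$, while $\bar r_\pi+\mathbb E_\pi[\sigma^2]$ is arbitrarily close to $2$.
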